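# A Short Derivation of the Convergence Rates of Correntropy Based Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Huang, Shi, Yang and Suykens (2015) bounded the error of regression with the correntropy induced loss when the response has only a finite fourth moment. We give a short proof of their main theorem, with the same hypotheses, the same rate and the same factor 3 in front of the approximation error. The proof consists of a pointwise inequality, Markov's inequality and a union bound. It needs no error decomposition, Bernstein inequality or ratio probability inequality. It also avoids a variance estimate in the original argument that can fail under the stated hypotheses. A separate elementary argument recovers their two refined rates for bounded outputs.

**Keywords:** correntropy, robust regression, empirical risk minimization, exponential moments, covering numbers

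## 1. Introduction and Motivation

Correntropy measures the similarity of two random variables by the expected value of a Gaussian kernel (see Liu et al., 2007). Maximizing it between predictions and responses gives a regression method in which large residuals have little influence.

Let $\mathcal X$ be a separable metric space and let $(X,Y)$ have law $\rho$ on $\mathcal X\times\mathbb R$. Write

$$Y=f_\rho(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,$$

where the regression function $f_\rho$ is bounded. For a scale parameter $\sigma>0$, the correntropy induced loss of a residual $t$ is

$$\ell_\sigma(t)=\sigma^2\bigl(1-e^{-t^2/\sigma^2}\bigr).$$

Given independent observations $z_i=(x_i,y_i)$, $1\le i\le m$, from $\rho$, the estimator under study is

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\ \sum_{i=1}^m\ell_\sigma\bigl(y_i-f(x_i)\bigr),\tag{1}$$

where $\mathcal H$ is a compact subset of $C(\mathcal X)$ in the supremum norm.

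The main theorem of Feng et al. (2015) bounds the $L^2$ distance from $f_{\mathbf z}$ to $f_\rho$ when $\mathbb EY^4<\infty$. The loss is not convex, and $f_\rho$ need not minimize its expectation. The original analysis therefore passes through the population minimizer of the correntropy risk, estimates two sample errors, and converts the result back to least squares risk.

We show that these steps can be skipped. The excess correntropy loss has an exponential moment, at an exponent of order $1/\sigma$, that is controlled directly by least squares errors. A function with a large least squares error is therefore exponentially unlikely to come close to minimizing (1).

Section 2 states the results and discusses earlier work. Section 3 contains the entire proof of the main theorem. Section 4 treats the refined rates for bounded outputs, Section 5 considers other losses, and Section 6 concludes.

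## 2. Results on Convergence Rates and Discussions

### 2.1 Definitions and Assumptions

Put

$$D(f)=\|f-f_\rho\|^2_{L^2_{\rho_{\mathcal X}}}=\mathbb E(Y-f(X))^2-\mathbb E(Y-f_\rho(X))^2,$$

and let $f_{\mathcal H}$ minimize $D$ over $\mathcal H$. Fix $M>0$ with $\|f\|_\infty\le M$ for all $f\in\mathcal H$.

Let $\mathcal N(\mathcal H,\eta)$ be the least number of closed supremum-norm balls of radius $\eta$, centered in $\mathcal H$, that cover $\mathcal H$. Let $\mathcal N_2(\mathcal H,\eta)$ be the supremum of the corresponding numbers for the seminorms $(k^{-1}\sum_{i=1}^k f(x_i)^2)^{1/2}$, over all $k$ and all $x_1,\dots,x_k\in\mathcal X$.

**Complexity Assumption I.** For some $p,c_I>0$, we have $\log\mathcal N(\mathcal H,\eta)\le c_I\eta^{-p}$ for all $\eta>0$.

**Complexity Assumption II.** For some $0<s<2$ and $c_{II}>0$, we have $\log\mathcal N_2(\mathcal H,\eta)\le c_{II}\eta^{-s}$ for all $\eta>0$.

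**Moment Assumption.** $\mathbb EY^4<\infty$. Equivalently, $K:=\mathbb E(|Y|+M)^4$ is finite.

**Noise Assumption.** Given $X$, the law of $\epsilon$ is symmetric and supported in a fixed interval $[-M_0,M_0]$.

### 2.2 Convergence Rates

The main result is Theorem 4 of Feng et al. (2015).

**Theorem 1.** *Suppose that Complexity Assumption I and the Moment Assumption hold. For every $m\ge1$, $\sigma>0$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$D(f_{\mathbf z})\le 3D(f_{\mathcal H})+C\log(2/\delta)\bigl(\sigma^{-2}+\sigma m^{-1/(1+p)}\bigr),$$

*where $C=68K+8+8Mc_I+4M$.*

Their Theorems 5 and 6 concern bounded outputs and can be stated together.

**Theorem 2.** *Suppose that Complexity Assumption II holds, that $f_\rho\in\mathcal H$, and that one of the following holds:*

*(i) $Y$ is bounded and $\sigma=m^{1/(2+s)}$;*

*(ii) the Noise Assumption holds and $\sigma>\sqrt2R$ is fixed, where $R=M_0+\|f_\rho\|_\infty+\sup_{f\in\mathcal H}\|f\|_\infty$.*

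*Then there is a constant $C'$ such that, for every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$D(f_{\mathbf z})\le C'\log(2/\delta)\,m^{-2/(2+s)}.$$

Case (ii) was originally printed with $\log(1/\delta)$. The two forms agree up to a factor of 2 for $\delta\le1/2$, and the printed form cannot hold as $\delta\to1$. For example, let $m=1$, let $\mathcal H$ consist of the constants in $[-1,1]$, and let $Y$ be independent of $X$ and uniform on $\{1/2\le|y|\le1\}$. Then $D(f_{\mathbf z})=y_1^2\ge1/4$.

### 2.3 Discussions and Comparisons

#### 2.3.1 Earlier Proofs

The original proof of Theorem 1 builds on Hu et al. (2013). It combines a comparison of risks (Lemma 7 of Feng et al., 2015), a four-term error decomposition (Proposition 9), two sample error estimates (Propositions 10 and 11) and a uniform ratio inequality (Proposition 15). These rely on two forms of Bernstein's inequality and on a root estimate from Cucker and Zhou (2007).

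Later work weakened the moment condition within the same general scheme. Feng and Wu (2020) treat moments of any order above one. Feng (2021) obtains the rate of Theorem 1 when $f_\rho\in\mathcal H$ and a conditional moment is uniformly bounded. Feng and Wu (2022) analyze Huber's loss through a comparison theorem, a relaxed Bernstein condition and a ratio inequality.

#### 2.3.2 The Variance Estimate

Let $\xi$ denote the loss of $f$ minus the loss of $f_\rho$. The proofs of Propositions 10 and 15 of Feng et al. (2015) use $\mathbb E\xi^2\le cD(f)$, with $c$ independent of $f$ and $\sigma$. Such a bound holds when $\mathbb E(Y^2\mid X)$ is bounded, but it does not follow from the Moment Assumption.

To see this, let $X$ be uniform on $[0,1]$ and let $Y=\pm X^{-1/5}$ with an independent fair sign. Then $f_\rho=0$ and $\mathbb EY^4=5$. Let $\mathcal H$ consist of the functions $f_t(x)=(t-x)_+$, $0\le t\le1$. For $f=f_t$ with $t>0$, dominated convergence gives

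$$\lim_{\sigma\to\infty}\mathbb E\xi^2=\mathbb E\bigl[f_t(X)^2(f_t(X)-2Y)^2\bigr]\ge4t^{-2/5}D(f_t),$$

so no single $c$ works. Our proof does not use this estimate, and it confirms that Theorem 1 is true as originally stated.

#### 2.3.3 Origins of the Method

Ruling out bad hypotheses by a Chernoff bound and a union bound is a known route to fast rates; see Mehta and Williamson (2014) and van Erven et al. (2015). Closest to our use of it, Balázs et al. (2016) impose an exponential moment condition only on functions whose excess risk exceeds a threshold. Tying the exponent to the truncation scale is an idea familiar from Catoni (2012). The middle bound in (4) below is a pointwise relative of the variance bound in Theorem 2 of Feng and Wu (2022).

Our contribution is Lemma 3, which handles the bias of the loss and the heavy tails together and reduces Theorem 1 to a union bound. Section 4 adapts the offset symmetrization and chaining of Liang et al. (2015). No result from these papers is assumed below.

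## 3. Deriving the Rate under the Moment Assumption

We use two properties of the loss:

$$t^2-t^4/\sigma^2\le\ell_\sigma(t)\le t^2,\tag{2}$$

$$|\ell_\sigma'(t)|\le\min\{\sigma,\,2|t|\}.\tag{3}$$

The first follows from $u-u^2\le1-e^{-u}\le u$ for $u\ge0$. The second follows from $\ell_\sigma'(t)=2te^{-t^2/\sigma^2}$ and $2|u|\le1+u^2\le e^{u^2}$.

For $f\in\mathcal H$, define the excess loss

$$\xi_f(x,y)=\ell_\sigma(y-f(x))-\ell_\sigma(y-f_{\mathcal H}(x)).$$

### 3.1 An Exponential Comparison with Least Squares

**Lemma 3.** *Let $\lambda=1/(2M\sigma)$. Under the Moment Assumption, every $f\in\mathcal H$ satisfies*

$$\mathbb Ee^{-\lambda\xi_f}\le\exp\Bigl\{-\frac\lambda2\Bigl(D(f)-3D(f_{\mathcal H})-\frac{34K}{\sigma^2}\Bigr)\Bigr\}.$$

**Proof.** Put $a=y-f(x)$, $b=y-f_{\mathcal H}(x)$ and $w=|y|+M$. Then $|a|,|b|\le w$ and $\lambda|a-b|\le1/\sigma$. The first bound in (3) gives $|\lambda\xi_f|\le1$. The second, followed by the arithmetic-geometric mean inequality, gives

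$$\lambda\xi_f^2\le4\lambda w^2(a-b)^2\le\frac{4w^2|a-b|}{\sigma}\le\frac{(a-b)^2}{4}+\frac{16w^4}{\sigma^2}.\tag{4}$$

By (2), $\xi_f\ge a^2-b^2-w^4/\sigma^2$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we obtain

$$e^{-\lambda\xi_f}\le1-\lambda\Bigl(a^2-b^2-\frac{(a-b)^2}{4}-\frac{17w^4}{\sigma^2}\Bigr).$$

Take expectations, using

$$\mathbb E(a^2-b^2)=D(f)-D(f_{\mathcal H}),\qquad \mathbb E(a-b)^2\le2D(f)+2D(f_{\mathcal H}),\qquad \mathbb Ew^4=K,$$

and apply $1-u\le e^{-u}$. ∎

### 3.2 Proof of Theorem 1

Set

$$\eta=m^{-1/(1+p)},\qquad N=\mathcal N(\mathcal H,\eta),\qquad r=4\sigma\eta+\frac{2\log(N/\delta)}{\lambda m}.$$

Call $g\in\mathcal H$ *bad* if $D(g)>3D(f_{\mathcal H})+34K/\sigma^2+r$. For a fixed bad $g$, Markov's inequality, independence and Lemma 3 give

$$\operatorname{Prob}\Bigl\{\sum_{i=1}^m\xi_g(z_i)\le2m\sigma\eta\Bigr\}\le e^{2\lambda m\sigma\eta}\,e^{-\lambda mr/2}=\frac\delta N.\tag{5}$$

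Cover $\mathcal H$ by $N$ balls of radius $\eta$, and select one bad function from each ball that contains one. This selection does not depend on the sample.

If $f_{\mathbf z}$ is bad, then $\|g-f_{\mathbf z}\|_\infty\le2\eta$ for some selected $g$. We have $\sum_i\xi_{f_{\mathbf z}}(z_i)\le0$ by (1), and $\ell_\sigma$ is $\sigma$-Lipschitz by (3), so the event in (5) occurs for this $g$. By the union bound, $f_{\mathbf z}$ is bad with probability at most $\delta$.

Finally, $\log N\le c_I\eta^{-p}=c_Im\eta$ and $1/m\le\eta$, so

$$r\le4\sigma\eta\bigl(1+Mc_I+M\log(1/\delta)\bigr).$$

Since $1\le2\log(2/\delta)$, the stated bound follows. ∎

## 4. Deriving the Refined Rates for Bounded Outputs

This section proves Theorem 2 and is not needed for Theorem 1. The faster rate comes from using covers at several scales.

### 4.1 A Chaining Lemma

Let $\tau=(\tau_1,\dots,\tau_m)$ be a vector of independent fair signs, and put $n=m^{s/(2+s)}$.

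**Lemma 4.** *Let $\alpha,\gamma>0$ and $0<s<2$. Suppose that, for every $t>0$, the nonempty set $A\subset\mathbb R^m$ is covered by at most $\exp(\alpha t^{-s})$ Euclidean balls of radius $t\sqrt m$. Then*

$$S=\sup_{v\in A}\bigl\{\langle\tau,v\rangle-\gamma|v|^2\bigr\}$$

*satisfies $\mathbb Ee^{\gamma S/2}\le e^{C_1n}$, where $C_1$ depends only on $\alpha,\gamma,s$.*

**Proof.** Put $\eta=m^{-1/(2+s)}$, so that $n=m\eta^2=\eta^{-s}$, and choose $J\ge0$ with $2^{-J}\le\eta$. For $0\le j\le J$, fix a cover with $t=2^{-j}\eta$, and let $v_j$ be a center nearest to $v\in A$.

Write $d_0=v_0$ and $d_j=v_j-v_{j-1}$. As $v$ varies, $d_j$ ranges over a set $A_j$ with $\log\#A_j\le2\alpha2^{js}n$. Moreover,

$$|d_0|^2\le2|v|^2+2n,\qquad |d_j|^2\le9\cdot4^{-j}n\quad(j\ge1),\qquad\langle\tau,v-v_J\rangle\le n.$$

Let $\beta_j=\gamma2^{j(1+s/2)}$ and

$$U_j=\max_{d\in A_j}\bigl\{\beta_j\langle\tau,d\rangle-\beta_j^2|d|^2/2\bigr\}-\log\#A_j.$$

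Bounding a maximum of exponentials by their sum and using $\cosh u\le e^{u^2/2}$ gives $\mathbb Ee^{U_j}\le1$. By definition,

$$\langle\tau,d_j\rangle\le\beta_j|d_j|^2/2+(U_j+\log\#A_j)/\beta_j.$$

Summing over $j$ yields

$$S\le n+\Bigl(5\gamma+\frac{2\alpha}\gamma\Bigr)n\sum_{j\ge0}2^{-j(1-s/2)}+\sum_{j=0}^J\frac{U_j}{\beta_j}.$$

The geometric series converges because $s<2$. The weights $\gamma/(2\beta_j)$ sum to at most 1, so convexity gives $\mathbb E\exp\{\sum_j\gamma U_j/(2\beta_j)\}\le1$. ∎

### 4.2 Proof of Theorem 2

In both cases $Y$ is bounded. Enlarge $M$ so that $|Y|\le M$, and take $f_{\mathcal H}=f_\rho$. Write $P$ and $P_m$ for the mean under $\rho$ and the sample mean. Fix $\kappa\in(0,1]$, to be chosen below, and put

$$T=m\sup_{f\in\mathcal H}\bigl\{(P-P_m)\xi_f-2\kappa D(f)\bigr\}.$$

All suprema over $\mathcal H$ here are measurable, by separability and continuity in $f$.

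Let $q_f=(f-f_\rho)^2$ and $u_f=\xi_f-\kappa q_f$. By (3) and boundedness, $|u_f-u_g|\le8M|f-g|$ pointwise. Since $u_{f_\rho}=0$, we have $\gamma u_f^2\le\kappa q_f$ for $\gamma=\kappa/(8M)^2$. Hence

$$\begin{aligned}T&=m\sup_f\bigl\{(P-P_m)u_f-\kappa(P+P_m)q_f\bigr\}\\&\le\mathbb E_{\mathbf z'}\sup_f\sum_{i=1}^m\bigl\{u_f(z_i')-u_f(z_i)-\gamma u_f(z_i')^2-\gamma u_f(z_i)^2\bigr\},\end{aligned}$$

where $\mathbf z'$ is an independent copy of the sample.

Exchanging $z_i$ and $z_i'$ leaves the sum of the quadratic terms unchanged. We may therefore multiply each difference $u_f(z_i')-u_f(z_i)$ by $\tau_i$ without changing the law of the last supremum. The resulting supremum is at most $S+S'$, where both terms have the law of

$$\sup_f\sum_{i=1}^m\bigl\{\tau_iu_f(z_i)-\gamma u_f(z_i)^2\bigr\}.$$

Given the sample, Lemma 4 applies to this variable with $\alpha=c_{II}(8M)^s$. The Jensen and Cauchy–Schwarz inequalities give

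$$\mathbb Ee^{\gamma T/4}\le\mathbb Ee^{\gamma(S+S')/4}\le\mathbb Ee^{\gamma S/2}\le e^{C_1n}.$$

Since $P_m\xi_{f_{\mathbf z}}\le0$, Markov's inequality shows that, with probability at least $1-\delta$,

$$P\xi_{f_{\mathbf z}}-2\kappa D(f_{\mathbf z})\le\frac Tm\le\frac{4\bigl(C_1n+\log(1/\delta)\bigr)}{\gamma m}\le C_2\log(2/\delta)\,m^{-2/(2+s)}.\tag{6}$$

Here $C_2$ depends only on $\kappa,M,s,c_{II}$. It remains to bound $P\xi_f$ from below, which we do by the same calculations as Feng et al. (2015).

In case (i), inequality (2) gives $P\xi_f\ge D(f)-16M^4/\sigma^2$. Apply (6) with $\kappa=1/4$ and use $\sigma^{-2}=m^{-2/(2+s)}$.

In case (ii), all residuals lie in $[-R,R]$. On this interval,

$$\ell_\sigma''(t)=2e^{-t^2/\sigma^2}(1-2t^2/\sigma^2)\ge2c,\qquad c:=e^{-R^2/\sigma^2}(1-2R^2/\sigma^2)\in(0,1].$$

Taylor's theorem gives $\xi_f\ge-\ell_\sigma'(\epsilon)(f-f_\rho)+cq_f$. The first term has mean zero, because $\ell_\sigma'$ is odd and the noise is conditionally symmetric. Thus $P\xi_f\ge cD(f)$, and (6) with $\kappa=c/4$ finishes the proof. ∎

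## 5. Extension to Other Robust Losses

Section 3 uses the loss only through (2) and (3). Theorem 1 therefore holds, with the same constant, for every differentiable loss satisfying these two inequalities. After rescaling, this includes all three losses listed in Section 6 of Feng et al. (2015).

- **Cauchy loss,** $\sigma^2\log(1+t^2/\sigma^2)$. Use $u-u^2\le\log(1+u)\le u$ and $2u\le1+u^2$ for $u\ge0$.
- **Huber's loss with threshold $\sigma/2$,** $t^2-(|t|-\sigma/2)_+^2$. Here (3) is an equality, and (2) follows from $(|t|-\sigma/2)_+\le t^2/(2\sigma)$.
- **Tukey's biweight loss,** $\frac{\sigma^2}{3}\bigl(1-(1-t^2/\sigma^2)_+^3\bigr)$. It equals $t^2-t^4/\sigma^2+t^6/(3\sigma^4)$ for $|t|\le\sigma$ and $\sigma^2/3$ otherwise, which gives (2). Its derivative is $2t(1-t^2/\sigma^2)_+^2$, which is at most $|\ell_\sigma'(t)|$ in absolute value.

## 6. Concluding Remarks

The fourth-moment bound for correntropy based regression follows from one exponential moment estimate and a union bound. The proof also explains the two appearances of $\sigma$ in the bound. The Lipschitz constant of the loss sets both the cost of the cover and the admissible exponent, and this produces the term $\sigma m^{-1/(1+p)}$. At that exponent, the heavy tails cost $O(\sigma^{-2})$, the same order as replacing the square by $\ell_\sigma$. This is why an unconditional fourth moment suffices.
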